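# Merging Strongly Sufficient Statistics: the Price in Deficiency and Total Complexity

Claude

*Autonomous unpublished manuscript*

**Abstract**

Vereshchagin asked whether two strongly sufficient statistics for a string can be merged into one. We show that they can, with logarithmic precision, and we find the price of merging for $O(\log n)$-strong statistics of an $n$-bit string. Up to $O(\log n)$ terms, statistics with deficiencies $a$ and $b$ can be merged into a $\min\{a,b\}$-strong statistic with deficiency $a+b$. We construct examples showing that neither bound can be improved. In one of them, lowering the first bound by $O(\log n)$ bits raises the deficiency from $O(\log n)$ to $\Omega(n^{1/4})$.

## 1 Introduction

Consider a binary string $x$ of length $n$. A *model*, or *statistic*, for $x$ is a finite set $A\ni x$. Its *deficiency* is
$$\delta(A)=C(A)+\log|A|-C(x),$$
where $C$ is Kolmogorov complexity. A model of small deficiency is called *sufficient*: it marks about $\log|A|$ bits of $x$ as noise. A model is *strong* if a short total program computes it from $x$. Strong models were introduced by Vereshchagin [7].

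Suppose that two strong sufficient statistics $A,B$ find different noise in $x$. One would like a single strong sufficient statistic $D$ that finds as much noise as the two together:
$$\log|D|\geqslant\log|A|+\log|B|-\log|A\cap B|. \tag{1}$$
Whether such a $D$ always exists is the last of three questions posed in [7]. The first two were settled in [8], which shows that a strong minimal sufficient statistic can be obtained from any sufficient statistic by a short total program, and that some strings have no strong minimal sufficient statistic (see also the survey [9]). The second fact prevents us from simply taking a minimal sufficient statistic as $D$. We know of no earlier answer to the third question.

We answer it affirmatively (Theorem 1) and then show how far the answer can be improved. Assume that total programs of length $O(\log n)$ compute $A$ and $B$ from $x$, and that $\delta(A)\leqslant a$, $\delta(B)\leqslant b$, where $a,b\leqslant n$. Up to $O(\log n)$ terms, the situation is as follows.

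- Some $D$ satisfying (1) has deficiency at most $a+b$ and is computed from $x$ by a total program of length $\min\{a,b\}$.
- For some strings the deficiency $a+b$ is necessary, even if total programs of length $n/6$ are allowed (Theorem 5, for $a,b\leqslant n/24$).
- For some strings with $a=b$, total programs shorter than $a$ can achieve (1) only with deficiency $\Omega(a^{3/4}n^{1/4})$ (Theorem 7).

Thus the deficiency of $A$ and $B$ has to be paid for in the length of the total program for $D$, although their own programs are very short.

The results also bear on Theorems 9 and 12 of [7], which recover a minimal statistic from another sufficient statistic. When both statistics are strong, it is enough to assume minimality among strong statistics (Corollary 4). Theorem 7 shows where this weakening of the assumption has to stop.

## 2 Kolmogorov complexity and strong statistics

Logarithms are binary and $n\geqslant2$. Finite objects are identified with their codes, and $p(x)$ is the output of the program $p$ on input $x$. The total complexity $CT(y|x)$ is the least length of a program that halts on all inputs and maps $x$ to $y$. As in [7], the programming language is optimal for total programs. A model $A$ for $x$ is *$\alpha$-strong* if $CT(A|x)\leqslant\alpha$, and *$a$-sufficient* if $\delta(A)\leqslant a$. We write $I(A:B)=C(A)+C(B)-C(A,B)$.

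The following standard facts will be used freely (see [5] for the first two).

- An element of an enumerable set of size $N$ is specified by the enumerating program and $\log N+O(1)$ further bits.
- (Symmetry of information.) If $y,z$ have complexity $O(n)$, then $C(y,z)=C(y)+C(z|y)+O(\log n)$.
- A program that builds a fixed finite object and then performs a finite search can be made total, by giving a default answer when the search fails. In particular, the class of $x$ in a finite partition of complexity $O(\log n)$ is $O(\log n)$-strong.
- (Chernoff bounds.) Let $X$ be a sum of independent indicators. If $\mathbb EX\leqslant\mu$, then $\Pr[X\geqslant2\mu]\leqslant\exp(-\mu/3)$. If $\mathbb EX\geqslant\mu$, then $\Pr[X\leqslant\mu/2]\leqslant\exp(-\mu/8)$.

## 3 Merging two statistics

**Theorem 1.** *Let $x$ have length $n$ and let $\alpha,a,b\leqslant n$ be natural numbers. Assume that $A$ is an $\alpha$-strong $a$-sufficient statistic and $B$ is an $\alpha$-strong $b$-sufficient statistic for $x$. Then $x$ has a model $D$ that satisfies (1) and*
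$$C(D)\leqslant I(A:B),\qquad \delta(D)\leqslant a+b,\qquad CT(D|x)\leqslant\min\{a,b\}.$$
*The last three inequalities hold up to an $O(\alpha+\log n)$ term.*

In particular, there are constants $c,c'>0$ such that for $c'\log n\leqslant\varepsilon\leqslant n$ any two $c\varepsilon$-strong $c\varepsilon$-sufficient statistics can be merged into an $\varepsilon$-strong $\varepsilon$-sufficient one. This answers Question 3 of [7] at the logarithmic precision adopted there. The error term that the question allows in (1) is not needed.

We will view $A$ and $B$ as adjacent vertices of a bipartite graph whose vertices are sets. The union of the neighbours of $B$ has a suitable size. Milovanov [6, Section 4] uses such a neighbourhood in the case where one statistic is simple given the other. In general, however, this union is too complex, since it remembers $B$.

We therefore replace $B$ by a vertex from a sparse random sample, an idea familiar from the work of Ahlswede and Körner [1]. The sample has to be chosen without knowing which vertices have low complexity. So we make it work for all sets of vertices at once.

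**Lemma 2.** *Consider a bipartite graph with at most $2^n$ vertices on each side and left degrees at most $d$. Let $1\leqslant h\leqslant d$. For a set $T$ of right vertices, let $\Gamma(T)$ consist of the left vertices with at least $h$ neighbours in $T$. There is a set $Z$ of right vertices such that*

*(a) every left vertex has at most $200n^3d/h$ neighbours in $Z$;*

*(b) for every $T$, the set $\Gamma(T)$ is covered by the neighbourhoods of $O(n|T|/h)$ vertices of $Z$.*

*Proof.* Put each right vertex into $Z$ independently with probability $\min\{1,100n^3/h\}$. By the Chernoff bound, (a) fails with probability at most $2^n\exp(-33n^3)<1/4$.

For $k\in\{0,\dots,n\}$ and a sequence $\sigma$ of $24n2^k$ left vertices, let $T_\sigma$ be the set of right vertices adjacent to at least $6n$ terms of $\sigma$. Call $\sigma$ *wide* if $|T_\sigma|\geqslant h2^k/(4n)$. For a wide $\sigma$, the set $Z$ misses $T_\sigma$ with probability at most $\exp(-25n^22^k)$. There are at most $2^{24n^22^k}$ sequences of this length, and
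$$\sum_k 2^{24n^22^k}\exp(-25n^22^k)<1/4 .$$
Hence some $Z$ satisfies (a) and meets $T_\sigma$ for every wide $\sigma$. We show that this $Z$ satisfies (b).

Let $S$ be a non-empty subset of $\Gamma(T)$. For a right vertex $z$, let $\rho(z)$ be the fraction of $S$ adjacent to $z$. Then $\sum_{z\in T}\rho(z)\geqslant h$, and the terms that are at least $h/(2|T|)$ contribute at least $h/2$. Group these terms by the intervals $(2^{-k-1},2^{-k}]$, $0\leqslant k\leqslant n$. Some group contributes at least $h/(4n)$. For its index $k$ we have $2^{-k}\geqslant h/(2|T|)$, and at least $h2^k/(4n)$ vertices satisfy $\rho(z)>2^{-k-1}$.

Draw a sequence $\sigma$ of $24n2^k$ independent uniform elements of $S$. A vertex with $\rho(z)>2^{-k-1}$ stays outside $T_\sigma$ with probability at most $\exp(-n)$. A vertex with $\rho(z)<2^{-k-3}$ enters $T_\sigma$ with probability at most $\exp(-n)$. Since $2^n\exp(-n)<1$, for some $\sigma$ none of these events occurs. This $\sigma$ is wide, so $Z$ contains a vertex $z\in T_\sigma$, and
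$$\rho(z)\geqslant2^{-k-3}\geqslant h/(16|T|).$$
Apply this repeatedly, with $S$ the part of $\Gamma(T)$ not yet covered. After at most $\lceil16n|T|/h\rceil$ steps nothing remains. This proves (b), since $|T|\geqslant h$ whenever $\Gamma(T)$ is non-empty. □

Our set $T$ will only be enumerable, so the cover has to be built online.

**Theorem 3** (Alon, Awerbuch, Azar, Buchbinder and Naor [2]). *There is a deterministic algorithm with the following property. It is given a set of at most $2^n$ elements and a family of at most $2^n$ subsets covering it. It then receives some of the elements one by one, and irrevocably selects members of the family so that all elements received so far are covered. The number of selected members is at most $O(n^2)$ times the size of the smallest cover of the received elements.*

*Proof of Theorem 1.* Assume that $a\leqslant b$ and let $\varepsilon=\alpha+\log n$. Inequalities involving complexities are understood up to $O(\varepsilon)$. By sufficiency, the complexities and log-cardinalities of $A$ and $B$ are $O(n)$.

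*Passing to disjoint sets:* This step is taken from [8] and [6, Lemma 19]. Let $p$ be a total program of length at most $\alpha$ with $p(x)=A$. For a finite set $E$ put
$$\hat E=\{x'\in E\cap\{0,1\}^n\mid p(x')=E\}.$$
The non-empty sets $\hat E$ form a family $\mathcal P$ of disjoint sets, and $x\in\hat A\subseteq A$. Total programs of length $O(\varepsilon)$ transform $A$ into $\hat A$ and back. Using the program for $B$, define a family $\mathcal Q$ and its member $\hat B$ in the same way.

*Constructing the graph:* Let $i,j,l$ be the integer parts of $\log|\hat A|$, $\log|\hat B|$, $\log|\hat A\cap\hat B|$. The left vertices are the members of $\mathcal P$ of size less than $2^{i+1}$. The right vertices are the members of $\mathcal Q$ of size less than $2^{j+1}$. A left and a right vertex are adjacent if they share at least $2^l$ strings.

This graph has complexity $O(\varepsilon)$, and $\hat A$ is adjacent to $\hat B$. By disjointness, left degrees are less than $d=2^{i-l+1}$ and right degrees are less than $2^{j-l+1}$.

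Specifying $x$ by its index in $\hat A\cap\hat B$, we get
$$i-a\leqslant C(x)-C(A)\leqslant C(x|A)\leqslant C(B|A)+l .$$
Together with the symmetric estimate, this gives
$$i-l\leqslant C(B|A)+a,\qquad j-l\leqslant C(A|B)+b. \tag{2}$$

*Constructing $D$:* Let $T$ be the set of right vertices of complexity at most $C(\hat B)$. It can be enumerated from $O(\varepsilon)$ bits. Let $h$ be the largest power of two not exceeding the number of neighbours of $\hat A$ in $T$. Then $\hat A\in\Gamma(T)$. As $\hat B$ is one of those neighbours,
$$C(B|A)\leqslant\log h. \tag{3}$$

Find by exhaustive search the first set $Z$ satisfying Lemma 2. It has complexity $O(\varepsilon)$. Enumerate $\Gamma(T)$ and feed it to the algorithm of Theorem 3, run on the neighbourhoods of the vertices of $Z$. The algorithm selects $O(n^3|T|/h)$ vertices, and one of them, say $Q$, is adjacent to $\hat A$. Therefore
$$C(Q)\leqslant\log|T|-\log h\leqslant C(B)-C(B|A)=I(A:B).$$

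Let $D_0$ be the union of all neighbours of $Q$. Then $x\in D_0$ and $|D_0|\leqslant2^{i+j-l+2}$. Let $t$ be the right-hand side of (1) rounded up, and put $D=D_0\cup\{0,1\}^t$. Then (1) holds and $C(D)\leqslant I(A:B)$.

*Bounding the deficiency:* We have $C(x|A,B)\leqslant l$. Also, $\log|D|\leqslant\log|A|+\log|B|-l+O(1)$. Hence
$$C(D)+\log|D|\leqslant\bigl(C(A)+\log|A|\bigr)+\bigl(C(B)+\log|B|\bigr)-\bigl(C(A,B)+C(x|A,B)\bigr).$$
The first two brackets are at most $C(x)+a$ and $C(x)+b$, and the third is at least $C(x)$. So $\delta(D)\leqslant a+b$.

*Bounding the total complexity:* By (2) and (3), $\log(d/h)\leqslant a+O(\varepsilon)$. By Lemma 2(a), the index of $Q$ among the neighbours of $\hat A$ in $Z$ takes $a+O(\varepsilon)$ bits. Consider the program that contains this index, $t$, and descriptions of the graph and $Z$. It finds the left vertex containing its input, takes the indicated neighbour in $Z$, and builds a set from it as above. It can be made total, and it maps $x$ to $D$. □

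**Corollary 4.** *There is a constant $c$ such that the following holds under the assumptions of Theorem 1, with $\varepsilon=\alpha+\log n$. If every $(\min\{a,b\}+c\varepsilon)$-strong $(a+b+c\varepsilon)$-sufficient statistic for $x$ has complexity at least $C(A)-\mu$, then*
$$C(A|B)\leqslant\mu+O(\varepsilon),\qquad CT(A|B)\leqslant\mu+b+O(\varepsilon).$$

*Proof.* The model of Theorem 1 gives $C(A)-\mu\leqslant I(A:B)+O(\varepsilon)$, which is the first inequality. For the second, specify $\hat A$ by its index among the neighbours of $\hat B$. This yields a total program of length $j-l+O(\varepsilon)$ mapping $B$ to $A$, and it remains to apply (2). □

The bound $C(D)\leqslant I(A:B)$ is optimal for a simple reason. Let $y$ be the string of length $2k$ and complexity about $k$ from [7, Theorem 5]. Let $x=yvw$, where $vw$ is random given $y$. Obtain $A$ by letting $w$ vary and $B$ by letting $v$ vary. Up to logarithmic terms, both models are strong and sufficient, and $I(A:B)=k$. By [7, Theorem 3], every model of complexity less than $k-O(\log n)$ has deficiency at least $k-O(\log n)$.

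The other two bounds need new examples.

## 4 A lower bound for the deficiency

**Theorem 5.** *Let $1\leqslant a,b\leqslant m$ and $0\leqslant s\leqslant m$ be integers. There is a string $x$ of length $n=3m$ with $O(\log n)$-strong models $A,B$ such that*
$$|A|=|B|=2^m,\quad A\cap B=\{x\},\quad \delta(A)\leqslant a+O(\log n),\quad\delta(B)\leqslant b+O(\log n),$$
*and every $s$-strong model $D$ for $x$ satisfies*
$$\delta(D)\geqslant a+b-O(\log n)\quad\text{or}\quad C(x)-C(D)\leqslant m+s+O(\log n).$$

Take $s=\lfloor m/2\rfloor$ and $a,b\leqslant m/8$. If the first alternative fails, then
$$\log|D|=\delta(D)+C(x)-C(D)\leqslant7m/4+O(\log n),$$
whereas (1) demands $\log|D|\geqslant2m$. So the deficiencies must add up, even when total programs of linear length are allowed.

Both of our examples come from one lemma, which turns a property of a family of sets into a property of a string. Let $U\subseteq\{0,1\}^n$. Call a finite family $(S_\theta)$ of non-empty subsets of $U$ *regular* if all $S_\theta$ have the same size $N$ and every element of $U$ lies in $S_\theta$ for the same number of indices $\theta$.

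A *random pair* $(\theta,x)$ consists of a uniform $\theta$ and a uniform $x\in S_\theta$. By regularity, we may equally well choose a uniform $x\in U$ and then a uniform $\theta$ with $x\in S_\theta$. Given $u$ and $\Delta$, call a set $E\subseteq U$ *rich for $\theta$* if
$$|E\cap S_\theta|\geqslant\max\{2^u,\ 2^{-\Delta}|E|\}.$$

**Lemma 6.** *Let $U$ and a regular family $(S_\theta)$ have complexity $O(\log n)$. Let $s,u,\Delta=O(n)$ be natural numbers with $N\leqslant2^{-s-\Delta}|U|$. Assume that for every non-empty $E\subseteq U$ a random pair satisfies*
$$\Pr[E\text{ is rich for }\theta\mid x\in E]\leqslant2^{-s-4}. \tag{4}$$
*Then there are $\theta$ and $x\in S_\theta$ such that, up to $O(\log n)$ terms,*

*(a) the class $A$ of $x$ in any partition of $U$ of complexity $O(\log n)$ has $\delta(A)\leqslant\log|A|-\log|A\cap S_\theta|$;*

*(b) every $s$-strong model $D$ for $x$ has $\delta(D)\geqslant\Delta$ or $C(x)-C(D)\leqslant u$.*

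The proof uses a standard device (see [9]): an object that takes long to print carries information about the halting of short programs.

*Proof.* We omit $O(\log n)$ terms in inequalities involving complexities.

*Choosing $\theta$ and $x$:* Let $\Pi$ be the set of programs of length at most $s$ that halt on every element of $U$. Let $\tau$ be their maximal running time on $U$, with $\tau=0$ if $\Pi$ is empty. Given $s$ and $U$, we can find $\Pi$ from its cardinality, so $C(\Pi)\leqslant s$. We can also find it from any upper bound for $\tau$.

For a finite set $D$ put
$$D^*=\{x\in D\cap U\mid p(x)=D\text{ for some }p\in\Pi\}.$$
Each string lies in $D^*$ for fewer than $2^{s+1}$ sets $D$. Thus $\sum_D|D^*|\leqslant2^{s+1}|U|$.

Let $\lambda=\log|U|-\log(8(n+1))$. Let $W$ be the union of all non-empty sets $D$ printed within $\tau$ steps by a program whose length $k$ satisfies $k+\log|D|\leqslant\lambda$. Each $k\in\{0,\dots,n\}$ contributes at most $2^\lambda$ strings, so $|W|\leqslant|U|/8$.

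Call a pair $(\theta,x)$ *bad* if $x\in W$ or if $x$ lies in some $D^*$ that is rich for $\theta$. By (4), a random pair is bad with probability at most
$$\frac18+\sum_D\frac{|D^*|}{|U|}\,2^{-s-4}\leqslant\frac14 .$$
Let $\theta$ be the first index for which at most half of the pairs $(\theta,x)$, $x\in S_\theta$, are bad. It can be computed from $\Pi$ and $O(\log n)$ bits. Choose $x\in S_\theta$ such that $(\theta,x)$ is not bad and $C(x|\Pi)\geqslant\log N-2$.

*Recovering $\Pi$ from a model:* We claim that
$$x\in D\ \text{ and }\ C(D)+\log|D|\leqslant\lambda\quad\Longrightarrow\quad C(\Pi|D)=O(\log n), \tag{5}$$
where the hypothesis is understood exactly. Indeed, given $D$ and $C(D)$ we can find a shortest program for $D$. Since $x\notin W$, its running time exceeds $\tau$, and this gives $\Pi$.

*Finding the complexity of $x$:* We have
$$C(x)=C(\Pi)+\log N. \tag{6}$$
The upper bound holds because $\Pi$ determines $S_\theta$. If $C(\{x\})\leqslant\lambda$, the lower bound follows from (5) and the symmetry of information. Otherwise $C(x)\geqslant\log|U|\geqslant s+\log N\geqslant C(\Pi)+\log N$.

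*Proving (a):* Let $k$ be the integer part of $\log|A\cap S_\theta|$. At most $N/2^k$ classes meet $S_\theta$ in $2^k$ or more strings, and they can be listed given $\Pi$. By (6), $C(A)\leqslant C(\Pi)+\log N-k=C(x)-k$, as required.

*Proving (b):* If $C(D)+\log|D|>\lambda$, then (6) gives $\delta(D)\geqslant\log|U|-s-\log N\geqslant\Delta$. Otherwise, by (5), we can find $\Pi$, $\theta$ and $D^*$ from $D$ and $O(\log n)$ bits. As $D$ is $s$-strong, $x\in D^*$. Therefore
$$C(x)-C(D)\leqslant\log|D^*\cap S_\theta|.$$
The set $D^*$ is not rich for $\theta$, so the right-hand side is less than $u$ or less than $\log|D|-\Delta$. These are the two alternatives in (b). □

*Proof of Theorem 5.* Let $U$ consist of all triples $(y,v,w)$ of $m$-bit strings. An index $\theta$ consists of an $m$-bit string $y_0$ and two functions
$$f:\{0,1\}^{m-b}\to\{0,1\}^b,\qquad g:\{0,1\}^{m-a}\to\{0,1\}^a.$$
The set $S_\theta$ consists of all triples $(y_0,\ z_1f(z_1),\ z_2g(z_2))$. The family is regular, with $N=2^{2m-a-b}$. Let $\Delta=a+b-2$ and $u=m+s+4$. Then $N\leqslant2^{-s-\Delta}|U|$.

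To verify (4), fix $E$ and $x=(y,v,w)\in E$, and choose a uniform $\theta$ with $x\in S_\theta$. This condition fixes $y_0$, one value of $f$ and one value of $g$. The remaining values are independent and uniform.

Call two triples *related* if their second components have the same first $m-b$ bits or their third components have the same first $m-a$ bits. Any triple is related to at most $2^{m-a}+2^{m-b}\leqslant2^m$ members of $S_\theta$.

Let $E'$ be the set of triples in $E$ that begin with $y$ and are not related to $x$. Put $X=|E'\cap S_\theta|$ and $\mu=\mathbb EX$. Then $|E\cap S_\theta|\leqslant X+2^m$ and $\mu\leqslant2^{-a-b}|E|$. Two unrelated members of $E'$ belong to $S_\theta$ independently. The number of ordered pairs of related members of $E'\cap S_\theta$ is at most $2^mX$. Hence $\operatorname{Var}X\leqslant2^m\mu$.

Let $R=\max\{2^u,2^{-\Delta}|E|\}$. Both $\mu$ and $2^m$ are at most $R/4$, so $E$ can be rich only if $X-\mu\geqslant R/2$. By Chebyshev's inequality this has probability at most
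$$4\cdot2^m\mu/R^2\leqslant2^m/R\leqslant2^{-s-4}.$$

Take $\theta$ and $x=(y,v,w)$ from Lemma 6, and let
$$A=\{y\}\times\{v\}\times\{0,1\}^m,\qquad B=\{y\}\times\{0,1\}^m\times\{w\}.$$
These are classes of partitions of complexity $O(\log n)$, and they meet $S_\theta$ in $2^{m-a}$ and $2^{m-b}$ strings. The theorem follows from (a) and (b). □

## 5 A lower bound for the total complexity

In Theorem 1 we spent $\min\{a,b\}$ bits of the total program on choosing a neighbour of $\hat A$. One might hope to save these bits by tolerating a constant times larger deficiency. The next theorem shows that this is impossible.

**Theorem 7.** *There is a positive integer $c$ such that the following holds for all integers $a\geqslant8$, $r\geqslant2$ and $1\leqslant K\leqslant r$. Let $m=ar$ and $n=ar(r+3)/2$. There is a string $x$ of length $n$ with $O(\log n)$-strong $(a+O(\log n))$-sufficient statistics $A,B$ such that*
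$$|A|=|B|=2^m-1,\qquad A\cap B=\{x\},$$
*and every $(a-8)$-strong model $D$ for $x$ satisfies*
$$\delta(D)\geqslant aK-O(\log n)\quad\text{or}\quad C(x)-C(D)\leqslant m+caK^2+O(\log n).$$

Let $r=4cK^2$, so that $n=\Theta(aK^4)$. Inequality (1) asks for $\log|D|\approx2m$. Suppose we ask only for $\log|D|\geqslant3m/2$. The second alternative then gives $\delta(D)\geqslant m/4-O(\log n)$, and $m/4\geqslant aK$. Thus every $(a-8)$-strong model of this size has
$$\delta(D)\geqslant aK-O(\log n),\qquad\text{where } aK=\Theta(a^{3/4}n^{1/4}).$$
On the other hand, Theorem 1 provides an $(a+O(\log n))$-strong model that satisfies (1) and has deficiency at most $2a+O(\log n)$. If $a$ is a large constant times $\log K$, these two deficiencies are $\Omega(n^{1/4})$ and $O(\log n)$.

The same example shows that $\min\{a,b\}$ cannot be reduced in Corollary 4. Fix a large $K$ and let $r$ grow, with $a$ a large multiple of $\log r$. Up to $O(\log n)$ terms, $C(A)\leqslant C(x)-m+a$. So no $(a-8)$-strong statistic of deficiency less than $aK-O(\log n)$ is simpler than $A$ by more than $O(aK^2)=O(\log n)$ bits. Nevertheless, since $A$ and $B$ determine $x$,
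$$C(A|B)\geqslant C(x|B)-O(\log n)\geqslant m-a-O(\log n)=\Omega(\sqrt{n\log n}).$$

The string $x$ will be an edge joining two symmetric matrices whose difference has rank one. The hidden sets $S_\theta$ will be defined by equations $Mw=z$. Sets of this kind are familiar as non-expanding sets in the short code graph [3]. We need to show that no set chosen without knowledge of $w$ can imitate them. For this we use a list-decoding bound, which is Theorem 2.10 in the arXiv version of [4], applied with agreement $1/q+3/q$.

**Theorem 8** (Gopalan, Guruswami and Raghavendra [4]). *Let $H,V$ be finite-dimensional spaces over the field with $q$ elements, and let $\Psi:H\to V$ be any function. The number of linear maps that agree with $\Psi$ on at least $4|H|/q$ points is $O(q^5)$, with an absolute constant.*

The bound also applies to partial functions, as they can be extended arbitrarily. In the next lemma a few randomly chosen rows of a form serve as advice, as in the decoding of tensor products in [4]. Symmetry turns these rows into tests for all the other rows.

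**Lemma 9.** *Let $H$ be a non-zero finite-dimensional space over the field with $q\geqslant8$ elements, and let $K\geqslant1$ be an integer. For each $w\in H$ let $\Lambda(w)$ be a set of at most $q^K$ linear functionals on $H$. Then at most $q^{O(K^2)}$ symmetric bilinear forms $\beta$ on $H$ satisfy $\beta(w,\cdot)\in\Lambda(w)$ for at least $8|H|/q$ vectors $w$.*

*Proof.* Fix such a form $\beta$ and let $G=\{w\mid\beta(w,\cdot)\in\Lambda(w)\}$. Let $t=2K+2$. Say that a tuple $(w_1,\dots,w_t)\in G^t$ *resolves* $w\in G$ if $\beta(w,\cdot)$ is the only $\varphi\in\Lambda(w)$ with
$$\varphi(w_i)=\beta(w_i,w)\qquad(i=1,\dots,t). \tag{7}$$
By symmetry, $\beta(w,\cdot)$ does satisfy (7). Say that a tuple *catches* $\beta$ if it lies in $G^t$ and resolves at least half of $G$.

*Many tuples catch $\beta$:* Define the weight of a subspace $Y$ as $|Y\cap G|/|G|$. A hyperplane has weight at most $1/8$. The intersection of two distinct hyperplanes has weight at most $1/(8q)$. By inclusion and exclusion, the weights of any $j$ distinct hyperplanes sum to at most $1+j^2/(16q)$, which is less than $2$ for $j\leqslant3\sqrt q$.

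Call a hyperplane *heavy* if its weight exceeds $q^{-1/2}$. The weights of $\lceil2\sqrt q\rceil$ heavy hyperplanes would sum to more than $2$. So there are fewer heavy hyperplanes than that, and their weights sum to less than $2$.

Fix $w\in G$ and choose a uniform tuple in $G^t$. If $w$ is not resolved, then all $w_i$ lie in one of the at most $q^K$ hyperplanes $\ker(\varphi-\beta(w,\cdot))$, where $\varphi\in\Lambda(w)$ and $\varphi\neq\beta(w,\cdot)$. Treating the heavy hyperplanes separately, we bound the probability of this by
$$q^Kq^{-t/2}+2\cdot8^{-(t-1)}<1/4 .$$
By Markov's inequality, at least half of the tuples in $G^t$ catch $\beta$. They form a fraction at least $\frac12(8/q)^t\geqslant q^{-t}$ of $H^t$.

*Each tuple catches few forms:* Fix a tuple in $H^t$. For a form $\beta$ that it catches, there are at most $q^{Kt}$ possibilities for the functionals $\beta(w_i,\cdot)\in\Lambda(w_i)$. They determine the right-hand sides of (7) for all $w$. Let $\Psi(w)$ be the solution of (7) in $\Lambda(w)$, whenever there is exactly one. The linear map $w\mapsto\beta(w,\cdot)$ agrees with $\Psi$ on at least $4|H|/q$ points. By Theorem 8, the tuple catches $O(q^{Kt+5})$ forms.

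Double counting bounds the number of forms by $O(q^{Kt+t+5})\leqslant q^{O(K^2)}$. □

From now on $F$ is the field with $q=2^a$ elements. Let $U$ be the set of pairs $(M,v)$, where $M$ is a symmetric $r\times r$ matrix over $F$ and $v\in F^r$ is non-zero. Such a pair is written with $n=ar(r+3)/2$ bits. Let $v^\perp=\{w\in F^r\mid v^Tw=0\}$.

**Lemma 10.** *For each $w\in F^r$ let $L(w)\subseteq F^r$ have at most $q^K$ elements. Call $(M,v)\in U$ marked if $Mw\in L(w)$ for at least $8q^{r-2}$ vectors $w\in v^\perp$. There are at most $q^{r+c_0K^2}$ marked pairs, where $c_0$ is an absolute positive integer constant.*

*Proof.* Fix $v$ and put $H=v^\perp$, so that $|H|=q^{r-1}$. Every $z\in F^r$ defines the functional $w'\mapsto z^Tw'$ on $H$. Two vectors define the same functional exactly when they differ by a multiple of $v$.

Let $\beta$ be the restriction to $H\times H$ of the bilinear form with matrix $M$. For $w\in H$, the vector $Mw$ defines the functional $\beta(w,\cdot)$. By Lemma 9, the marked pairs with a given $v$ yield at most $q^{O(K^2)}$ forms $\beta$.

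Call $w$ *ambiguous for $v$* if two distinct members of $L(w)$ differ by a multiple of $v$. Call $v$ *exceptional* if at least $4q^{r-2}$ vectors are ambiguous for it. Each $w$ is ambiguous for at most $q^{2K+1}$ vectors $v$. So the number of exceptional vectors is at most
$$q^r\cdot q^{2K+1}/(4q^{r-2})\leqslant q^{2K+3}.$$
A symmetric form on $H$ has $q^r$ symmetric extensions to $F^r$. Hence at most $q^{r+O(K^2)}$ marked pairs have an exceptional $v$.

Now fix a non-exceptional $v$ and a form $\beta$. If $w\in H$ is not ambiguous, at most one member of $L(w)$ defines the functional $\beta(w,\cdot)$. Call it $\Psi(w)$, if it exists. For a marked pair $(M,v)$ with form $\beta$, we have $Mw=\Psi(w)$ for at least $4q^{r-2}=4|H|/q$ vectors $w\in H$.

By Theorem 8, there are $O(q^5)$ possibilities for the map $w\mapsto Mw$ on $H$. Each comes from at most $q$ symmetric matrices: in a basis extending a basis of $H$, only the last diagonal entry of the form is left undetermined. Summing over $v$ and $\beta$, we again get at most $q^{r+O(K^2)}$ pairs. □

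*Proof of Theorem 7.* For $\theta=(w,z)$, where $w,z\in F^r$ and $w\neq0$, let
$$S_\theta=\{(M,v)\in U\mid Mw=z,\ v^Tw=0\}.$$
The linear map $M\mapsto Mw$ takes the symmetric matrices onto $F^r$. This is clear when $w$ is the first basis vector, and the general case follows by a change of basis. So all $S_\theta$ have the same size $N$, and
$$\frac N{|U|}=q^{-r}\,\frac{q^{r-1}-1}{q^r-1}\leqslant q^{-r-1}.$$
A pair $(M,v)$ lies in $S_\theta$ exactly when $\theta=(w,Mw)$ for a non-zero $w\in v^\perp$. Thus the family is regular. Let
$$s=a-8,\qquad\Delta=aK,\qquad u=a(r+c_0K^2+1).$$
Since $K\leqslant r$, these numbers are $O(n)$ and $N\leqslant2^{-s-\Delta}|U|$.

*Verifying (4):* A set with fewer than $2^u$ elements is never rich, so assume that $|E|\geqslant2^u$. Let $L(0)=\emptyset$, and for $w\neq0$ let
$$L(w)=\{z\mid E\text{ is rich for }(w,z)\}.$$
For a fixed $w$ the sets $S_{(w,z)}$ are disjoint, so $|L(w)|\leqslant2^\Delta=q^K$. By Lemma 10, at most a fraction $1/q$ of $E$ is marked.

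If $x=(M,v)$ is not marked, then $E$ is rich for fewer than $8q^{r-2}$ of the $q^{r-1}-1$ indices $\theta$ with $x\in S_\theta$. The probability in (4) is therefore at most
$$\frac1q+\frac8{q-1}\leqslant\frac{16}q=2^{-s-4}.$$

*Constructing $A$ and $B$:* Take $\theta=(w,z)$ and $x=(M,v)$ from Lemma 6. Part (b) of that lemma gives the required property of all $(a-8)$-strong models, with $c=c_0+1$. Let
$$A=\{(M',v')\in U\mid M'=M\},\qquad B=\{(M',v')\in U\mid M'+v'v'^T=M+vv^T\}.$$
Both sets are classes of partitions of complexity $O(\log n)$, so they are $O(\log n)$-strong. Each contains exactly one pair for every non-zero $v'$, so $|A|=|B|=2^m-1$. Squaring is injective in $F$, so the diagonal of $v'v'^T$ determines $v'$. Hence $A\cap B=\{x\}$.

If $(M',v')$ lies in $A$ or in $B$ and $v'^Tw=0$, then $M'w=Mw=z$, because $v^Tw=0$ as well. So each of $A,B$ meets $S_\theta$ in $q^{r-1}-1$ pairs. By Lemma 6(a), both deficiencies are at most $a+O(\log n)$. □

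Thus, for $O(\log n)$-strong statistics, each of the three bounds of Theorem 1 is optimal up to $O(\log n)$. Two things remain undetermined. First, we have located the threshold for the total complexity, but have only bounded from below the jump that occurs there.

**Question 1.** *How large a deficiency can be forced when two $O(\log n)$-strong $a$-sufficient statistics have to be merged into an $(a/2)$-strong one? Can the exponent $1/4$ of $n$ be increased?*

Second, our examples do not determine the dependence on $\alpha$.

**Question 2.** *What are the best coefficients of $\alpha$ in the three bounds of Theorem 1 when $\alpha$ is much larger than $\log n$?*

## References

[1] R. Ahlswede and J. Körner. Source coding with side information and a converse for degraded broadcast channels. *IEEE Trans. Inform. Theory*, 21:6 (1975), 629–637.

[2] N. Alon, B. Awerbuch, Y. Azar, N. Buchbinder and J. Naor. The online set cover problem. *SIAM J. Comput.*, 39:2 (2009), 361–370.

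[3] B. Barak, P. Kothari and D. Steurer. Small-set expansion in shortcode graph and the 2-to-2 conjecture. *Proc. ITCS*, 2019.

[4] P. Gopalan, V. Guruswami and P. Raghavendra. List decoding tensor products and interleaved codes. *SIAM J. Comput.*, 40:5 (2011), 1432–1462. arXiv:0811.4395.

[5] M. Li and P.M.B. Vitányi. *An Introduction to Kolmogorov Complexity and its Applications*. Springer, 3rd edition, 2008.

[6] A. Milovanov. Algorithmic statistics: normal objects and universal models. *Proc. CSR*, 2016. arXiv:1512.04510.

[7] N. Vereshchagin. Algorithmic minimal sufficient statistics: a new definition. *Electronic Colloquium on Computational Complexity*, Report No. 90, 2010.

[8] N. Vereshchagin. Algorithmic minimal sufficient statistics: a new approach. *Theory of Computing Systems*, 58:3 (2016), 463–481.

[9] N. Vereshchagin and A. Shen. Algorithmic statistics: forty years later. In *Computability and Complexity*, Springer, 2017. arXiv:1607.08077.
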